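\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{^{\top}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\setU}{\mathcal{U}}
\newcommand{\setW}{\mathcal{W}}
\newcommand{\setH}{\mathcal{H}}
\newcommand{\setL}{\mathcal{L}}
\newcommand{\setZ}{\mathcal{Z}}
\newcommand{\setF}{\mathcal{F}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\begin{frontmatter}

\title{Input-to-state stability of robust MPC based on nominal predictions:\\
a short proof and its exact scope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust model predictive controllers based on nominal predictions are usually
analyzed by bounding their cost stage by stage and invoking a Lyapunov theorem
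for input-to-state stability (ISS). This paper gives a shorter analysis of the
linear formulation of Alvarado, Krupa, Limon and Alamo, under their design
assumptions. Its features are: (i) recursive feasibility follows directly from
the definition of the tightened constraints, (ii) one triangle inequality and a
scaling argument give exponential ISS with a linear gain, provided that the
origin is interior to the feasibility region or the terminal set is a polytope,
and (iii) no ISS-Lyapunov theorem or continuity of the optimal cost is needed.
The proviso in (ii) covers the case settled by the original proof, the terminal
equality constraint, and every disturbance set with non-empty interior. An
example shows that it cannot simply be omitted, so the original stability
statement is false in some degenerate cases. A separate argument gives a
necessary and sufficient condition for ISS under the design assumptions alone.
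\end{abstract}

\end{frontmatter}

\section{Introduction} \label{sec:introduction}

A common way to make model predictive control (MPC) robust is to optimize over
undisturbed predictions and to tighten the constraints by the possible effect
of the disturbances \cite{Chisci,Mayne,Richards}. Two properties are then
expected of the closed loop: the optimization problem should remain feasible,
and the system should be input-to-state stable (ISS).

In \cite{Alvarado}, the authors propose a robust MPC (RMPC) formulation of this
class with separate gains for the constraint tightening and for the terminal
ingredients. Their Theorems~1 and~2 assert the two properties. The stability
proof bounds the increase of each state, input and terminal cost by a
comparison function, and then applies an ISS-Lyapunov theorem from
\cite{Limon}; see also \cite{Magni}. It bounds the optimal cost from above only
on the terminal set. This suffices if that set is a neighborhood of the origin,
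which the stated assumptions do not require.

In \cite{Goulart} and \cite{Parsi}, related controllers are treated through the
Lipschitz continuity of the optimal cost. The final calculation is brief, but
it rests on the regularity of parametric quadratic programs, and hence on
polyhedral constraints, as well as on the ISS-Lyapunov theorem of \cite{Jiang}.

The closest argument to ours is that of \cite{Liao}, where the square root of
the optimal cost is shown to contract up to a term linear in the perturbation;
see also \cite{Zanelli}. The problem in \cite{Liao} has input constraints only,
and the perturbation is handled by proving that this square root is Lipschitz,
using the monotonicity of the optimality conditions.

In this paper, we take the square root from \cite{Liao} and the usual shifted
candidate solution from \cite{Chisci,Richards,Alvarado}. We apply the triangle
inequality to the candidate itself, so the dependence of the optimal solution
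on the state never has to be studied. The key points are:
\begin{itemize}
\item The cost is a squared norm on a vector space of trajectories. The
candidate is obtained by dropping a stage, adding the response to the
disturbance, and appending a stage. Each operation has an immediate effect on
the norm.
\item If the origin is interior to the feasibility region, or the terminal set
is a polytope, then scaling feasible trajectories turns this estimate into a
contraction. A geometric series gives exponential ISS with a linear gain.
\item Recursive feasibility at the origin puts the disturbance set inside the
feasibility region. Thus the first of these two conditions is automatic when
the disturbance set has non-empty interior.
\end{itemize}

We stress that \cite[Theorem~2]{Alvarado} cannot be proved exactly as printed,
since we exhibit a controller that meets all of its assumptions and is not ISS.
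Our short proof covers the case that the original proof settles, and every kind
of terminal set proposed in \cite{Alvarado}. To leave no true instance of the
statement out, we also characterize ISS under the original assumptions alone.
The short proof does not depend on this characterization.

Section~\ref{sec:problem} describes the plant, and Section~\ref{sec:RMPC}
states the controller and the two main theorems. Section~\ref{sec:general}
deals with arbitrary convex terminal sets, Section~\ref{sec:example} gives the
counterexample, and Section~\ref{sec:conclusions} concludes. The proofs are in
the appendices.

\medskip
\noindent\textbf{Notation:}
We write $\|x\|$ for the Euclidean norm, $\|x\|_P^2\doteq x\T Px$, and
$\Z_i^j\doteq\{i,\dots,j\}$, which is empty if $j<i$. The symbol $\oplus$ is
the Minkowski sum, and
$\mathcal A\ominus\mathcal B\doteq\{a: a+b\in\mathcal A\ \text{for all } b\in\mathcal B\}$.
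A function is of class $\mathcal K$ if it is continuous and strictly increasing
on $[0,\infty)$ and vanishes at zero. A function $\beta(s,k)$ is of class
$\mathcal{KL}$ if it is of class $\mathcal K$ in $s$ and decreases to zero in
$k$. For a disturbance sequence, $\bar w_k\doteq\max_{j<k}\|w(j)\|$, with
$\bar w_0\doteq0$.

\section{Problem statement} \label{sec:problem}

The setting is that of \cite{Alvarado}. The plant is
\begin{equation} \label{eq:model}
x(k+1)=Ax(k)+Bu(k)+w(k),
\end{equation}
with $x(k)\in\R^n$, $u(k)\in\R^m$ and $(A,B)$ controllable. The state and the
input must remain in compact convex polytopes $\setX$ and $\setU$, each having
the origin as an interior point. The disturbance takes values in a zonotope
$\setW=H_W[-1,1]^M$, where $H_W$ may have any rank. In particular, $\setW$ is
convex and symmetric, and $0\in\setW$.

A feedback law that keeps the state in a set $\Gamma$ makes the closed loop
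\emph{ISS in $\Gamma$} if there are $\beta\in\mathcal{KL}$ and
$\gamma\in\mathcal K$ such that
\begin{equation} \label{eq:ISS}
\|x(k)\|\leq\beta(\|x(0)\|,k)+\gamma(\bar w_k)
\end{equation}
for all $k\geq0$, all $x(0)\in\Gamma$ and all disturbance sequences in $\setW$.

\section{Robust MPC and its closed-loop properties} \label{sec:RMPC}

Fix a horizon $N\geq1$, gains $K$ and $K_t$, weights $Q$, $R$ and $P$, and a
terminal set $\Omega$. Put $A_K\doteq A+BK$, $A_t\doteq A+BK_t$, and
\begin{align*}
&\setH(0)\doteq\{0\},\qquad \setH(i+1)\doteq\setH(i)\oplus A_K^i\setW,
\qquad \setL(N)\doteq A_K^{N-1}\setW,\\
&\setZ_i\doteq(\setX\ominus\setH(i))\times(\setU\ominus K\setH(i)).
\end{align*}
In \cite{Alvarado}, $\setH(0)$ is called empty. We read it as the empty sum
$\{0\}$, so that $\setZ_0=\setX\times\setU$. Since $0\in\setW$, the sets
$\setH(i)$ increase with $i$ and the sets $\setZ_i$ decrease.

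\begin{assumption}[{\cite[Assumption~1]{Alvarado}}] \label{ass:RMPC}
The ingredients satisfy:
\begin{enumerate}
\item[(i)] $Q,R\succ0$.
\item[(ii)] $P\succ0$ and $P-A_t\T PA_t\succeq Q+K_t\T RK_t$.
\item[(iii)] $A_K$ is Schur stable and $\setZ_N$ is non-empty.
\item[(iv)] $\Omega$ is non-empty, compact and convex, and every $\xi\in\Omega$
satisfies
\[
A_t\xi\in\Omega\ominus\setL(N),\qquad \xi\in\setX\ominus\setH(N),\qquad
K_t\xi\in\setU\ominus K\setH(N-1).
\]
\end{enumerate}
\end{assumption}

For $j\geq0$, let $\setT_j$ be the vector space of nominal trajectories
$z=(x_0,u_0,\dots,x_{j-1},u_{j-1},x_j)$, that is, those with
$x_{i+1}=Ax_i+Bu_i$. The MPC cost defines an inner-product norm on $\setT_j$,
\[
\nm{z}^2\doteq\sum_{i=0}^{j-1}\big(\|x_i\|_Q^2+\|u_i\|_R^2\big)+\|x_j\|_P^2 .
\]
The feasible trajectories form the compact convex set
\[
\setF\doteq\big\{z\in\setT_N:\ (x_i,u_i)\in\setZ_i\ \text{for } i\in\Z_0^{N-1},\quad
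x_N\in\Omega\ominus\setL(N)\big\},
\]
and their initial states form the feasibility region $\setX_N$. At
$x\in\setX_N$, the controller solves
\begin{equation} \label{eq:RMPC}
v(x)\doteq\min\{\nm{z}:\ z\in\setF,\ x_0=x\}
\end{equation}
and applies the first input $\kappa(x)$ of the unique minimizer. This is the
controller of \cite{Alvarado}, whose optimal cost is $V_N^*=v^2$. Note that
$\|x\|_Q\leq v(x)$.

\begin{theorem}[Recursive feasibility] \label{theo:feasibility}
Let Assumption~\ref{ass:RMPC} hold and let $x\in\setX_N$. Then
$(x,\kappa(x))\in\setX\times\setU$, and $x^+\doteq Ax+B\kappa(x)+w$ belongs to
$\setX_N$ for every $w\in\setW$.
\end{theorem}
\noindent\textit{Proof.} See Appendix~A.

\begin{theorem}[Input-to-state stability] \label{theo:ISS}
Let Assumption~\ref{ass:RMPC} hold, and suppose that
\begin{enumerate}
\item[(a)] the origin is an interior point of $\setX_N$, or
\item[(b)] $\Omega$ is a polytope, possibly $\{0\}$.
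\end{enumerate}
Then the closed loop is ISS in $\setX_N$. More precisely, there are $L>1$ and
$c\geq0$ such that, with $\lambda\doteq\sqrt{1-L^{-2}}$,
\begin{equation} \label{eq:exponential}
\|x(k)\|_Q\leq L\lambda^k\|x(0)\|_Q+\frac{c}{1-\lambda}\,\bar w_k
\end{equation}
for all $k\geq0$, all $x(0)\in\setX_N$ and all disturbance sequences in
$\setW$. Condition (a) holds whenever $\Omega$ is a neighborhood of the origin
or $\setW$ has non-empty interior.
\end{theorem}
\noindent\textit{Proof.} See Appendix~B.

\begin{remark}
The terminal sets proposed in \cite{Alvarado} are ellipsoids centered at the
origin, polytopes, and $\{0\}$. Theorem~\ref{theo:ISS} applies to each of them
whenever Assumption~\ref{ass:RMPC} holds, whatever the rank of $H_W$. Neither
controllability nor Assumption~\ref{ass:RMPC}.(iii) is used in our proofs.
\end{remark}

\section{Using an arbitrary convex set as the terminal set} \label{sec:general}

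Theorem~\ref{theo:ISS} can be inapplicable only if three things happen at once:
$\setW$ has empty interior, $\Omega$ is not a polytope, and $\Omega$ is not a
neighborhood of the origin. The next result identifies the only way in which
ISS can then fail.

\begin{theorem}[Characterization of ISS] \label{theo:general}
Let Assumption~\ref{ass:RMPC} hold. There are $C>0$ and $\mu\in(0,1)$ such that
\begin{equation} \label{eq:general}
\|x(k)\|\leq C\mu^k v(x(0))+C\bar w_k
\end{equation}
for all $k\geq0$, all $x(0)\in\setX_N$ and all disturbance sequences in
$\setW$. Moreover, the closed loop is ISS in $\setX_N$ if and only if
$B\kappa(x)\to0$ as $x\to0$ within $\setX_N$.
\end{theorem}
\noindent\textit{Proof.} See Appendix~C.

\section{Case study: a controller that is not ISS} \label{sec:example}

This example is built on the function $x_2^2/x_1$, a textbook instance of a
convex function that is discontinuous at a boundary point
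\cite[\S10]{Rockafellar}. Subscripts here denote components. Take $N=1$,
$\setW=\{0\}$, $\setX=[-1,1]^3$, $\setU=[-1,1]$, and
\[
A=\frac14\begin{bmatrix}1&2&1\\0&1&1\\0&0&1\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad
\Omega=\{x:\ x_2^2\leq x_1x_3,\ \ 0\leq x_1\leq1,\ \ 0\leq x_3\leq1\}.
\]
Let $K=K_t=0$, $Q=I$ and $R=1$, and let $P\succ0$ solve $P-A\T PA=I$. The
matrix $A$ is Schur stable. The pair $(A,B)$ is controllable, because $B$,
$4AB=(1,1,1)$ and $16A^2B=(4,2,1)$ are linearly independent.

To check Assumption~\ref{ass:RMPC}.(iv), identify $x$ with the symmetric matrix
$\left[\begin{smallmatrix}x_1&x_2\\x_2&x_3\end{smallmatrix}\right]$. Then
$\Omega$ consists of the positive semidefinite matrices whose diagonal entries
are at most $1$. It is therefore compact, convex and contained in $\setX$. The
map $A$ acts as $Y\mapsto GYG\T$ with
$G=\frac12\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, so it
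preserves semidefiniteness. It also maps $\setX$ into itself. Hence
$A\Omega\subseteq\Omega$, and Assumption~\ref{ass:RMPC} holds.

For $0<t\leq1/8$, the state $x^t\doteq(4t^2-8t,\,4t,\,0)$ lies in $\setX$, and
\[
Ax^t+Bu=(t^2,\,t,\,u).
\]
This point belongs to $\Omega$ if and only if $u=1$. Thus $x^t\in\setX_N$ and
$\kappa(x^t)=1$. The initial state $x^t$ tends to zero with $t$, while its
successor has norm at least $1$. This contradicts \eqref{eq:ISS} with $k=1$.

\begin{remark}
The choice $\setW=\{0\}$ is not essential. Append the decoupled state
$x_4^+=u_2+w_4$ with $|w_4|\leq1$, $|x_4|\leq2$, $|u_2|\leq1$, zero gains, unit
weights and terminal interval $[-1,1]$. Assumption~\ref{ass:RMPC} still holds,
and the first three states behave as before.
\end{remark}

\section{Conclusions} \label{sec:conclusions}

Under the design assumptions of \cite{Alvarado}, treating the cost as a squared
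norm reduces the analysis of the controller to \textit{(i)} a direct check of
the candidate, \textit{(ii)} a triangle inequality, and \textit{(iii)} a
scaling argument. This gives recursive feasibility in all cases, and
exponential ISS when the origin is interior to the feasibility region or the
terminal set is a polytope. In the remaining cases ISS can fail, and it holds
exactly when $B\kappa(x)$ tends to zero with $x$.

\appendix

\section{Proof of the recursive feasibility of the RMPC controller}

We use three linear maps. For $z\in\setT_N$, let $z'\in\setT_{N-1}$ be $z$
without its first stage $(x_0,u_0)$. For $w\in\R^n$, let
\[
d(w)\doteq(w,\,Kw,\,A_Kw,\,KA_Kw,\,\dots,\,A_K^{N-1}w)\in\setT_{N-1}
\]
be the trajectory generated from $w$ by the gain $K$. Finally, let
$E:\setT_{N-1}\to\setT_N$ append $(K_t\xi,A_t\xi)$ to a trajectory whose last
state is $\xi$.

\begin{proof}[Proof of Theorem~\ref{theo:feasibility}]
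The first claim is the constraint $(x_0,u_0)\in\setZ_0$. For the second, let
$z$ be optimal at $x$ and set
\begin{equation} \label{eq:candidate}
y\doteq E\big(z'+d(w)\big)\in\setT_N .
\end{equation}
This trajectory starts at $x_1+w=x^+$. We check that $y\in\setF$.

For $i\in\Z_0^{N-2}$, stage $i$ of $y$ is $(x_{i+1}+A_K^iw,\ u_{i+1}+KA_K^iw)$.
It lies in $\setZ_i$, because $(x_{i+1},u_{i+1})\in\setZ_{i+1}$ and
$A_K^iw+h\in\setH(i+1)$ for every $h\in\setH(i)$.

The next state of $y$ is $\xi=x_N+A_K^{N-1}w$. It lies in $\Omega$, because
$x_N\in\Omega\ominus\setL(N)$. Assumption~\ref{ass:RMPC}.(iv) now gives
$(\xi,K_t\xi)\in\setZ_{N-1}$ and $A_t\xi\in\Omega\ominus\setL(N)$, which are
the remaining constraints.
\end{proof}

\section{Proof of the input-to-state stability of the RMPC controller}

The following bound is obtained by two familiar devices: scaling by convexity
(compare \cite{Boccia}), and extending a local bound by compactness (compare
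\cite[Ch.~2]{Rawlings}).

\begin{proposition} \label{prop:bound}
Under Assumption~\ref{ass:RMPC}, $0\in\setF$ and
$\Omega\cup\setW\subseteq\setX_N$. If also (a) or (b) of
Theorem~\ref{theo:ISS} holds, there is $L>1$ such that $v(x)\leq L\|x\|_Q$ for
all $x\in\setX_N$.
\end{proposition}

\begin{proof}
By Assumption~\ref{ass:RMPC}.(iv), the trajectory generated by $K_t$ from any
$\xi\in\Omega$ stays in $\Omega$ and is feasible. Hence
$\Omega\subseteq\setX_N$. By Assumption~\ref{ass:RMPC}.(ii), $A_t^k\xi\to0$, so
the closed set $\Omega$ contains the origin and $0\in\setF$. Thus $v(0)=0$ and
$\kappa(0)=0$, and Theorem~\ref{theo:feasibility} at $x=0$ gives
$\setW\subseteq\setX_N$.

Next, there is $r>0$ such that $rx/\|x\|_Q\in\setX_N$ for every non-zero
$x\in\setX_N$. This is clear under (a). Under (b), $\setF$ is a polytope, and
so is its projection $\setX_N$. Write $\setX_N=\{x: a_j\T x\leq b_j\}$ with
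finitely many $j$, where $b_j\geq0$ because $0\in\setX_N$. The inequalities
with $b_j=0$ survive positive scaling, and the others hold near the origin.

Let $\bar v>r$ be an upper bound for the norm on $\setF$, and put
$L\doteq\bar v/r$. If $\|x\|_Q>r$, then $v(x)\leq\bar v\leq L\|x\|_Q$. If
$0<\|x\|_Q\leq r$, multiply a feasible trajectory starting at $rx/\|x\|_Q$ by
$\|x\|_Q/r$. The result starts at $x$ and has norm at most $L\|x\|_Q$. It is
feasible because $\setF$ is convex and contains $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:ISS}]
Assumption~\ref{ass:RMPC}.(ii) says that $E$ does not increase the norm. Let
$c$ be the operator norm of $d$. The feasible candidate \eqref{eq:candidate}
and Proposition~\ref{prop:bound} give
\[
v(x^+)\ \leq\ \nm{z'+d(w)}\ \leq\ \nm{z'}+c\|w\|
\ \leq\ \sqrt{v(x)^2-\|x\|_Q^2}+c\|w\|\ \leq\ \lambda v(x)+c\|w\| .
\]
Iterating, $v(x(k))\leq\lambda^kv(x(0))+c\,\bar w_k/(1-\lambda)$. This implies
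\eqref{eq:exponential}, since $\|x\|_Q\leq v(x)\leq L\|x\|_Q$.

The last claim follows from $\Omega\cup\setW\subseteq\setX_N$, since a
symmetric convex set with non-empty interior is a neighborhood of the origin.
\end{proof}

\section{Proof of the characterization of input-to-state stability}

Without an upper bound on $v$ near the origin, we obtain a contraction by
changing the norm. The extra ingredient is the standard inequality for the
point of least norm in a convex set.

\begin{proof}[Proof of Theorem~\ref{theo:general}]
Define the linear maps $Sz\doteq Ez'$ and $Dw\doteq Ed(w)$, so that
$\nm{Sz}\leq\nm{z}$. Since $S^{N+j}z$ is the trajectory generated by $K_t$ from
$A_t^jx_N$, the powers of $S$ tend to zero. Choose $\theta<1$ larger than the
spectral radius of $S$, and define a norm on $\setT_N$ by
\[
[z]^2\doteq\varepsilon\sum_{j\geq0}\theta^{-2j}\nm{S^jz}^2 .
\]
Then $[Sz]\leq\theta[z]$. Fix $\varepsilon>0$ so small that
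$[z]^2\leq(1-\theta)\nm{z}^2$ for all $z$, and introduce the norms
\[
p(z)^2\doteq\nm{z}^2+[z]^2,\qquad q(z)^2\doteq\nm{z}^2+\theta^{-1}[z]^2 .
\]
We have $q(Sz)^2\leq p(z)^2-(1-\theta)[z]^2$. By equivalence of norms,
$q(Sz)\leq\mu p(z)$ for some $\mu\in(0,1)$ independent of $z$.

Let $z$ and $z^+$ be optimal at $x$ and $x^+$. Let $y=Sz+Dw$ be the candidate
\eqref{eq:candidate}, and put $e\doteq z^+-y$. Since $z^+$ has least norm in a
convex set containing $y$, we have $\langle z^+,y-z^+\rangle\geq0$, that is,
\[
\nm{z^+}^2\leq\nm{y}^2-\nm{e}^2 .
\]
On the other hand, convexity of the squared norm gives
\[
[z^+]^2\leq\theta^{-1}[y]^2+(1-\theta)^{-1}[e]^2\leq\theta^{-1}[y]^2+\nm{e}^2 .
\]
Adding the two inequalities, we obtain
\[
p(z^+)\leq q(y)\leq\mu p(z)+q(Dw).
\]
Iteration proves \eqref{eq:general}, because
$\|x\|_Q\leq p(z)\leq\sqrt2\,v(x)$ and $D$ is linear.

If the closed loop is ISS, then \eqref{eq:ISS} with $k=1$ and $w=0$ gives
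$\|Ax+B\kappa(x)\|\leq\beta(\|x\|,1)$. Hence $B\kappa(x)\to0$ as $x\to0$.

Conversely, suppose that this limit holds, and let $\bar v>0$ bound $v$ on
$\setX_N$. Let $\omega(s)$ be the supremum of $\|x(k)\|$ over all $k$ and all
closed-loop trajectories with $\|x(0)\|\leq s$ and $\sup_j\|w(j)\|\leq s$. This
function is bounded and non-decreasing. We claim that $\omega(s)\to0$ as
$s\to0$. Given $\delta>0$, choose $T$ with $C\bar v\mu^T\leq\delta/2$. For
small $s$, \eqref{eq:general} gives $\|x(k)\|\leq\delta$ for all $k\geq T$. For
small $s$ the same bound holds at the finitely many times $k<T$, since
$Ax+B\kappa(x)+w\to0$ as $(x,w)\to0$ within $\setX_N\times\setW$. This proves
the claim.

It follows that $\alpha(s)\doteq s+\int_1^2\omega(s\tau)\,d\tau$ is of class
$\mathcal K$, and $\alpha\geq\omega$. Setting the disturbances from time $k$
onwards to zero does not change $x(k)$, so
$\|x(k)\|\leq\alpha(\|x(0)\|)+\alpha(\bar w_k)$. Together with
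\eqref{eq:general}, this yields
\begin{align*}
\|x(k)\|&\leq\min\big\{\alpha(\|x(0)\|),\,C\bar v\mu^k\big\}+\alpha(\bar w_k)+C\bar w_k\\
&\leq\sqrt{C\bar v\,\mu^k\,\alpha(\|x(0)\|)}+\alpha(\bar w_k)+C\bar w_k ,
\end{align*}
which has the form \eqref{eq:ISS}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Chisci}
L.~Chisci, J.~A. Rossiter, G.~Zappa, Systems with persistent disturbances:
predictive control with restricted constraints, Automatica 37 (2001)
1019--1028.

\bibitem{Mayne}
D.~Q. Mayne, M.~M. Seron, S.~V. Rakovi\'c, Robust model predictive control of
constrained linear systems with bounded disturbances, Automatica 41 (2005)
219--224.

\bibitem{Richards}
A.~Richards, J.~How, Robust stable model predictive control with constraint
tightening, in: Proc. American Control Conference, 2006.

\bibitem{Alvarado}
I.~Alvarado, P.~Krupa, D.~Limon, T.~Alamo, Tractable robust MPC design based on
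nominal predictions, arXiv:2104.06088 (2021).

\bibitem{Limon}
D.~Limon, T.~Alamo, D.~M. Raimondo, et al., Input-to-state stability: a
unifying framework for robust model predictive control, in: Nonlinear Model
Predictive Control, Lecture Notes in Control and Information Sciences 384,
Springer, 2009, pp. 1--26.

\bibitem{Magni}
L.~Magni, D.~M. Raimondo, R.~Scattolini, Regional input-to-state stability for
nonlinear model predictive control, IEEE Transactions on Automatic Control 51
(2006) 1548--1553.

\bibitem{Goulart}
P.~J. Goulart, E.~C. Kerrigan, J.~M. Maciejowski, Optimization over state
feedback policies for robust control with constraints, Automatica 42 (2006)
523--533.

\bibitem{Parsi}
A.~Parsi, P.~Anagnostaras, A.~Iannelli, R.~S. Smith, Computationally efficient
robust MPC using optimized constraint tightening, arXiv:2204.02142 (2022).

\bibitem{Jiang}
Z.-P. Jiang, Y.~Wang, Input-to-state stability for discrete-time nonlinear
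systems, Automatica 37 (2001) 857--869.

\bibitem{Liao}
D.~Liao-McPherson, T.~Skibik, J.~Leung, I.~Kolmanovsky, M.~M. Nicotra, An
analysis of closed-loop stability for linear model predictive control based on
time-distributed optimization, arXiv:2009.12294 (2020).

\bibitem{Zanelli}
A.~Zanelli, Q.~Tran-Dinh, M.~Diehl, A Lyapunov function for the combined
system-optimizer dynamics in inexact model predictive control, Automatica 134
(2021) 109901.

\bibitem{Rockafellar}
R.~T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

\bibitem{Boccia}
A.~Boccia, L.~Gr\"une, K.~Worthmann, Stability and feasibility of
state-constrained linear MPC without stabilizing terminal constraints, in:
Proc. International Symposium on Mathematical Theory of Networks and Systems,
2014.

\bibitem{Rawlings}
J.~B. Rawlings, D.~Q. Mayne, M.~Diehl, Model Predictive Control: Theory,
Computation, and Design, 2nd ed., Nob Hill Publishing, 2017.

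\end{thebibliography}

\end{document}
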